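# Adding Bounded ∀∃* Quantifiers to Set Constraints: Small Models or Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Specifications over finite sets often require every member of one set to have a witness in another. Such requirements lie outside the decidable fragment of finite relations with product and restricted filter identified by Mohamed et al. We determine exactly which requirements with one universal variable can be added to that fragment. Fix any element theory with decidable quantifier-free satisfiability, and any finite list of constraints $\forall x\in r\,\exists\bar y\in s.\,\varphi$, where $\varphi$ is a quantifier-free element formula. The extended fragment is undecidable if and only if the list admits arbitrarily long paths of unique witnesses. Otherwise, every satisfiable input has a model whose size is linear in the number of constraints times their arity. The constant in this bound can be doubly exponential in the length of the longest path. We derive exact criteria for a unary map operator and for integer deadlines, and prove a second dichotomy for membership tests on terms with several variables.

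## I. Introduction

Many properties of software, databases and normative requirements have the form "each request has a response". Over finite sets, they are written with a bounded universal quantifier followed by bounded existential ones. They are hard for SMT solvers because a witness introduced for one requirement may trigger another.

Mohamed et al. [1] encode bounded quantifiers with a filter operator in a theory of finite relations. They prove that a fragment $\mathcal F$, whose filter predicates contain no set terms, is decidable over every element theory with decidable quantifier-free satisfiability. They also show that unrestricted predicates are undecidable over linear integer arithmetic with pairs. Quantifier alternation lies between these two results, and they report it as the reason their solver fails on some SLEEC benchmarks.

This paper locates the boundary for alternations with one universal variable, in every such element theory. Long paths on which each element has a unique witness can be used to count, and this makes the extension undecidable. Our main finding is that *there is no other cause of undecidability*. Without such paths, witnesses can always be chosen so that they close up into a set of bounded size. This is true even when the requirements depend on each other cyclically.

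Our **contributions** are as follows.

1. A dichotomy for $\mathcal F$ extended with any fixed list of $\forall\exists^*$ constraints: either the model size bound of $\mathcal F$ grows by a constant factor, or satisfiability is r.e.-complete (Theorem 1).
2. An example in which this factor is doubly exponential in the length of the longest path (Proposition 2).
3. Explicit criteria that follow from the dichotomy. For instance, $\mathcal F$ with the map operator for one unary function $f$ on elements is decidable exactly when two iterates of $f$ coincide (Section IV).
4. A second dichotomy for filter predicates containing atoms $f(\bar x)\in s$, and examples showing that the first does not carry over to two universal variables (Section V).

### A. Related Work

Cristiá and Rossi [2] decide $\forall\exists$ constraints whose domain graph has no loops. Their condition concerns the sets over which the quantifiers range, and allows arbitrary predicates. Ours concerns the predicates, and allows loops together with all of $\mathcal F$. Neither subsumes the other. The undecidability proof in [1] uses specific arithmetic maps and no product. Ours uses the products of $\mathcal F$ and applies to all predicates that fail the criterion.

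Several boundaries are known for particular theories. Voigt and Weidenbach [3] show that the Bernays–Schönfinkel–Ramsey class is decidable with simple arithmetic bounds and undecidable with difference constraints. Boigelot et al. [4] study difference logic with unary predicates, and Elad and Shoham [5] decide ordered fragments using symbolic models. In these works predicates may denote infinite sets. Itzhaky et al. [6] add an idempotent function to effectively propositional logic, which corresponds to one decidable case of our Corollary 2. Sankaran and Chakraborty [7] obtain decidable classes from bounded submodels. We know of no earlier necessary and sufficient condition that covers arbitrary element theories and witness predicates.

Extracting a small set that is closed under witnesses is known in modal logic as selective filtration. Fine [8] does this for transitive relations by choosing maximal witnesses. Kudinov and Shapirovsky [9] and Dvorkin [10] treat weakenings of transitivity, and [11] proves finite model properties for path-shortening axioms. These results assume particular frame conditions and also handle infinite frames. Our Proposition 1 is restricted to finite structures, but assumes only that long paths are absent.

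One step of our proof borrows cycle contraction from Edmonds' branching algorithm [12]. The reduction from counter machines [13] is standard. So are two ingredients of Section V: local finiteness as a source of decidability (see, e.g., [14]), and the enumeration of a generated substructure with a stored list (see, e.g., [15]).

## II. Formal Preliminaries

### A. The Fragment $\mathcal F$

We fix an element theory $\mathbb T$ with a sort $\varepsilon$, and call its quantifier-free formulas *element formulas*. As in the presentation of [1], all relations are over this one sort. A set variable of arity $p\ge1$ denotes a **finite** set of $p$-tuples of elements, and we identify 1-tuples with elements. The elements may themselves be records, which the product does not flatten.

Set terms are built from set variables with union $\sqcup$, intersection $\sqcap$, difference $\setminus$, flat product $\times$ and filter $\sigma$. The term $\sigma(\lambda\bar x.\psi,t)$ denotes the tuples of $t$ that satisfy $\psi$. The empty set $\emptyset$ and inclusion $\sqsubseteq$ are the usual abbreviations.

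**Condition 1.** The body of each filter predicate is an element formula.

**Condition 2.** Satisfiability of element formulas in $\mathbb T$ is decidable.

These imply the three conditions of [1]. *Condition 2 is assumed throughout the paper.* An $\mathcal F$-constraint is an element formula, or a possibly negated atom $\bar e\in t$ or $t\approx u$ that satisfies Condition 1. Inputs spell out the sorts of their variables.

The *size* of a model is the number of elements occurring in the values of the set variables under consideration. We often write $s(\bar x)$ for $\bar x\in s$. The following routine lemma is proved in Appendix A.

**Lemma 1.** *Let $A$ be a unary set variable. Let $\psi(x_1,\dots,x_q)$ be a Boolean combination of element formulas and atoms $s(x_{i_1},\dots,x_{i_p})$, where $s$ is a set variable. Then $\{\bar x\in A^q\mid\psi\}$ is definable by $\mathcal F$-constraints with fresh variables. In particular, $\forall\bar x\in A^q.\,\psi$ is expressible in $\mathcal F$.*

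A free variable known to be in $A$ may also appear in the atoms, since it can be equated with an extra bound variable.

For an interpretation $\mathcal I$ and a set $X$ of elements, let $\mathcal I_X$ intersect each set variable of arity $p$ with $X^p$ and leave everything else unchanged.

**Lemma 2.** *Let $\mathcal I$ satisfy a set $C$ of $n$ $\mathcal F$-constraints whose set terms have arity at most $\alpha$. There are at most $\alpha n$ elements, called seeds, such that $\mathcal I_X$ satisfies $C$ whenever $X$ contains them.*

*Proof.* For each membership constraint, take the components of the value of its tuple. For each set disequality, take the components of one tuple on which the two sides differ. By induction, $\mathcal I_X(t)=\mathcal I(t)\cap X^p$ for every set term $t$ of arity $p$. Hence every constraint is preserved. ∎

### B. Witness Constraints and Their Paths

A *witness predicate* is an element formula $\varphi(x,\bar y)$, where $x$ is one variable and $\bar y$ is a nonempty tuple of variables, all of sort $\varepsilon$. Any other free variables are parameters, which the input may also mention.

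Let $\Delta=(\varphi_1,\dots,\varphi_k)$ be a nonempty list of witness predicates, possibly with repetitions. Choose distinct set variables $r_j,s_j$, and let $W_\Delta$ consist of the *witness constraints*

$$\forall x\in r_j\;\exists\bar y\in s_j.\ \varphi_j(x,\bar y)\qquad(1\le j\le k).$$

In the notation of [1], these are $\mathsf{set.all}(\lambda x.\,\mathsf{set.some}(\lambda\bar y.\varphi_j,s_j),r_j)$. They violate Condition 1.

The problem $\mathrm{Sat}(\Delta)$ asks, for a finite set $C$ of $\mathcal F$-constraints, whether $C\cup W_\Delta$ is satisfiable. The input may relate the variables $r_j$ and $s_j$ in any way, for instance by equating them.

**Definition 1 (Path).** A *$\Delta$-path of length $n$* in a model of $\mathbb T$ consists of distinct elements $a_0,\dots,a_n$, indices $j_1,\dots,j_n$ and tuples $\bar b_1,\dots,\bar b_n$ such that $a_i$ is a component of $\bar b_i$ for $1\le i\le n$ and, whenever $j_i=j_h$,

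$$\varphi_{j_i}(a_{i-1},\bar b_h)\text{ holds}\iff i=h.$$

The *depth* of $\Delta$ is the supremum of the lengths of its paths, over all models and parameter values.

Thus $\bar b_i$ is the only witness for $a_{i-1}$ among those chosen for the same constraint. When $\bar y$ is a single variable, $\bar b_i$ is just $a_i$. Over the integers, the list $(y\approx x+1)$ has infinite depth, and the list $(x<y)$ has depth 1.

The next lemma is proved in Appendix B.

**Lemma 3.** *Given $\Delta$, $C$ and $N$, it is decidable whether $C\cup W_\Delta$ has a model of size at most $N$. This question reduces nondeterministically to element satisfiability in time polynomial in the input and $(N+1)^{\alpha+1}$, where $\alpha$ bounds all arities. Moreover, the depth of $\Delta$ can be computed whenever it is finite.*

## III. Decidability of Witness Constraints

**Theorem 1 (Dichotomy).** *Assume Condition 2. Let $\Delta$ be a list of $k$ witness predicates, and let $m$ be the maximum of $k$ and the arities of $s_1,\dots,s_k$.*

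1. *If $\Delta$ has finite depth $\ell$, then $\mathrm{Sat}(\Delta)$ is decidable. A satisfiable instance with $n$ constraints and set terms of arity at most $\alpha$ has a model of size at most $c\,\alpha n$, where*
$$c=(m+1)^{(2\ell+3)^{2\ell+3}}.$$
*If element satisfiability is in NP, then $\mathrm{Sat}(\Delta)$ is in NEXPTIME, and it is in NP for each fixed $\alpha$.*
2. *If $\Delta$ has infinite depth, then $\mathrm{Sat}(\Delta)$ is r.e.-complete, already for a fixed $\alpha$ that depends only on $\Delta$.*

Part 1 does not follow from repeatedly adding witnesses. The constraints $e\in s$ and $\forall x\in s\,\exists y\in s.\,x<y$ use a list of depth 1, yet a new witness is always needed. They are unsatisfiable only because $s$ is finite. The derivation rules of [1] are also sound for infinite sets, so they cannot refute this example. Our proof instead starts from a finite model and shrinks it.

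### A. Small Closed Sets

A *demand system* is a finite set $V$ of vertices, each of which has at most $m\ge1$ nonempty subsets of $V$, called its *demands*. A set $X\subseteq V$ is *closed* if it meets every demand of each of its members. In particular, $V$ is closed.

A *chain of length $n$* is a sequence of distinct vertices $v_0,\dots,v_n$ in which each $v_i$ with $i<n$ has a demand $D$ satisfying

$$D\cap\{v_0,\dots,v_n\}=\{v_{i+1}\}.$$

**Proposition 1.** *If every chain has length at most $L$, then every vertex belongs to a closed set with at most $(m+1)^{(L+1)^{L+1}}$ members.*

For the rest of this subsection, assume that every chain has length at most $L$.

A *funnel* is a nonempty linearly ordered set $F\subseteq V$ in which every vertex $v$ except the least has a selected demand consisting of members of $F$ smaller than $v$. The least vertex is the *tip*. A *descent* from $v$ repeatedly moves to a member of the selected demand until it reaches the tip. The *height* of $v$ is the length of its shortest descent. We use three facts.

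- **(F1)** Every height is at most $L$, because a shortest descent is a chain. Indeed, the selected demand of $v_i$ avoids $v_0,\dots,v_i$ by the ordering. It avoids $v_{i+2},v_{i+3},\dots$ because the descent is shortest.
- **(F2)** A nonempty initial segment of a funnel is a funnel with the same tip.
- **(F3)** Let $F,F'$ be disjoint funnels, and suppose the tip of $F$ has a demand included in $F'$. Select this demand and place $F$ above $F'$. This *stacking* gives a funnel with the tip of $F'$. Every descent from $F$ passes through the old tip of $F$, so all heights in $F$ grow by at least one.

A *cluster* is a nonempty set $K$ that, for each $z\in K$, can be made into a funnel with tip $z$. Singletons are clusters.

A set $U$ is *rooted at* $v\in U$ if every nonempty $K\subseteq U\setminus\{v\}$ includes a demand of some vertex of $U\setminus K$.

**Lemma 4.** *A cluster is rooted at each of its members.*

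*Proof.* Let $U$ be a cluster, let $v\in U$, and let $K\subseteq U\setminus\{v\}$ be nonempty. Make $U$ into a funnel with its tip in $K$. The selected demand of the least vertex of $U\setminus K$ is included in $K$. ∎

**Lemma 5.** *Let $U$ be rooted at $v$. If every cluster included in $U\setminus\{v\}$ has at most $b$ members, then $|U|\le(mb+1)^L$.*

*Proof.* Partition $U\setminus\{v\}$ into as few clusters as possible, and call them blocks. For each block $K$, choose a vertex $p(K)\in U\setminus K$ with a demand included in $K$. The *parent* of $K$ is the block containing $p(K)$, or $\{v\}$ if $p(K)=v$.

We claim that the parent relation has no cycle. Suppose that $K_1,\dots,K_t$ are distinct blocks with $p(K_{i+1})\in K_i$, where indices are taken cyclically. Then $t\ge2$. Take any $z$ in their union, and rotate the indices so that $z\in K_t$. Make $K_i$ a funnel with tip $p(K_{i+1})$ for $i<t$, and make $K_t$ a funnel with tip $z$. Stacking these in order makes the union a funnel with tip $z$. Since $z$ was arbitrary, the union is a cluster. This contradicts the choice of the partition.

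The blocks therefore form a tree with root $\{v\}$. Consider a branch $\{v\},K_1,\dots,K_t$. Stacking along it in the same way gives a funnel in which $v$ has height at least $t$. By (F1), $t\le L$.

Demands are nonempty and blocks are disjoint, so a vertex equals $p(K)$ for at most $m$ blocks. Each block has at most $b$ members. Level $i$ of the tree thus contains at most $(mb)^i$ vertices, and

$$|U|\le\sum_{i=0}^{L}(mb)^i\le(mb+1)^L.\qquad∎$$

Define $b_0=0$ and $b_{d+1}=(mb_d+1)^L$.

**Lemma 6.** *Let $K$ be a cluster with more than $b_d$ members, and let $z\in K$. Then $K$ includes a funnel with tip $z$ in which some vertex has height at least $d$.*

*Proof.* We use induction on $d$. For $d=0$, take $\{z\}$.

Suppose $|K|>b_{d+1}$. By Lemmas 4 and 5, there is a cluster $K'\subseteq K\setminus\{z\}$ with more than $b_d$ members. Make $K$ into a funnel with tip $z$, and let $z'$ be the least member of $K'$ in its order. By (F2), the vertices below $z'$ form a funnel $F'$ with tip $z$. This funnel is disjoint from $K'$ and includes a demand of $z'$.

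By induction, $K'$ includes a funnel $F$ with tip $z'$ and a vertex of height at least $d$. Stacking $F$ on $F'$ proves the claim. ∎

*Proof of Proposition 1.* Let $M$ be an inclusion-minimal closed set containing a given vertex $v$. Restrict the system to $M$ by intersecting the demands of its members with $M$. These demands remain nonempty, and every chain of the restricted system is a chain of the original one.

Let $K\subseteq M\setminus\{v\}$ be nonempty. Since $M\setminus K$ is not closed, one of its vertices has a restricted demand included in $K$. So $M$ is rooted at $v$ in the restricted system.

By Lemma 6 and (F1), every cluster of that system has at most $b_{L+1}$ members. Lemma 5 then gives $|M|\le b_{L+2}$. Finally, $b_1=1$ and $b_{d+1}\le((m+1)b_d)^L$ for $d\ge1$. Induction gives $b_d\le(m+1)^{(L+1)^{d-1}-1}$ for $d\ge1$, and the bound follows. ∎

### B. Small Models

*Proof of Theorem 1, part 1.* Let $\mathcal I$ satisfy $C\cup W_\Delta$. We build a demand system with two kinds of vertices.

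- The *element vertices* are the seeds of Lemma 2 and all elements occurring in the set variables. For each $j$ with $a\in\mathcal I(r_j)$, the vertex $a$ has the demand
$$\{(j,\bar b)\mid\bar b\in\mathcal I(s_j),\ \varphi_j(a,\bar b)\}.$$
This demand is nonempty because $\mathcal I$ satisfies $W_\Delta$.
- The *tuple vertices* are the pairs $(j,\bar b)$ with $\bar b\in\mathcal I(s_j)$. Such a vertex has the demand $\{b\}$ for each component $b$ of $\bar b$.

Each vertex has at most $m$ demands, and chains alternate between the two kinds. A chain of length at least $2\ell+3$ would contain a segment

$$a_0,\ (j_1,\bar b_1),\ a_1,\ \dots,\ (j_{\ell+1},\bar b_{\ell+1}),\ a_{\ell+1}.$$

Here $a_i$ is a component of $\bar b_i$. The demand used at $a_{i-1}$ is the one for $j_i$, and its only vertex on the chain is $(j_i,\bar b_i)$. This gives a $\Delta$-path of length $\ell+1$, which is impossible.

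Proposition 1 therefore applies with $L=2\ell+2$. Put each seed in a closed set with at most $c$ members. The union of these sets is closed. Let $X$ be its set of element vertices, so that $|X|\le c\,\alpha n$.

By Lemma 2, $\mathcal I_X$ satisfies $C$. If $a\in X\cap\mathcal I(r_j)$, the union contains a vertex $(j,\bar b)$ with $\varphi_j(a,\bar b)$, and hence all components of $\bar b$. So $\mathcal I_X$ also satisfies $W_\Delta$. Decidability and the complexity bounds follow from Lemma 3. ∎

### C. Undecidability with Infinite Depth

Let $A$ be a unary and $E$ a binary set variable, and let $\mathit{fst},\mathit{lst}$ be element variables.

**Definition 2 (Ruler).** A finite set of constraints is a *ruler* if it has two properties.

- **(R1)** Every model has a sequence $\mathit{fst}=a_0,\dots,a_n=\mathit{lst}$ in $A$ with $E(a_{i-1},a_i)$ for $1\le i\le n$.
- **(R2)** For arbitrarily large $n$, some model has such a sequence in which the $a_i$ are distinct and $E$ contains no other pairs.

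In the formulas below, all element variables other than named ones and parameters are universally quantified over $A$. Lemma 1 translates these formulas into $\mathcal F$.

**Lemma 7.** *For any ruler $\Lambda$, satisfiability of $\Lambda\cup C$ is r.e.-hard, where $C$ ranges over sets of $\mathcal F$-constraints of some bounded arity.*

*Proof.* It is r.e.-complete to decide whether a deterministic two-counter machine halts when started at instruction 1 with both counters zero [13]. Introduce a ternary variable $Q_i$ for each instruction $i$. Its arguments represent the time and the two counters. Assert $Q_1(\mathit{fst},\mathit{fst},\mathit{fst})$.

If $i$ increments the first counter and jumps to $i'$, assert

$$Q_i(t,x,y)\wedge E(t,t')\wedge E(x,x')\Rightarrow Q_{i'}(t',x',y).$$

If $i$ jumps to $i'$ when that counter is zero, and otherwise decrements it and jumps to $i''$, assert

$$\begin{aligned}
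Q_i(t,x,y)\wedge E(t,t')\wedge x\approx\mathit{fst}&\Rightarrow Q_{i'}(t',x,y),\\
Q_i(t,x,y)\wedge E(t,t')\wedge E(x',x)&\Rightarrow Q_{i''}(t',x',y).
\end{aligned}$$

Treat the second counter symmetrically. For every non-halting instruction $i$, assert $Q_i(t,x,y)\Rightarrow t\not\approx\mathit{lst}$.

Suppose the machine halts. Take a model from (R2) with $n$ at least the running time. Let $Q_i$ contain $\langle a_t,a_x,a_y\rangle$ exactly when the machine is at instruction $i$ with counters $x,y$ at time $t$. All assertions hold.

Conversely, suppose there is a model and the machine never halts. Take a sequence from (R1). Counter values never exceed the elapsed time, so induction on $t\le n$ gives $Q_i(a_t,a_x,a_y)$ for the configuration at time $t$. At $t=n$, this violates the last assertion. ∎

We will use the constraints

$$E(x,z)\wedge E(x',z)\Rightarrow x\approx x',\qquad\neg E(x,\mathit{fst}).\tag{1}$$

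They ensure that an $E$-walk in $A$ starting from $\mathit{fst}$ never repeats an element. The first repetition would give a predecessor to $\mathit{fst}$ or two predecessors to another element.

*Proof of Theorem 1, part 2.* The problem is r.e. by Lemma 3. For hardness, we extend $W_\Delta$ to a ruler. Let $q_j$ be the arity of $s_j$, and introduce unary variables $P$ and $r_{j,p}$ for $1\le p\le q_j$. Add (1) and

$$\mathit{fst}\in P,\qquad P\sqsubseteq A,\qquad s_j\sqsubseteq A^{q_j},\qquad r_{j,p}\sqsubseteq r_j,$$

$$P(x)\wedge x\not\approx\mathit{lst}\Rightarrow\bigvee_{j,p}r_{j,p}(x),\tag{2}$$

$$r_{j,p}(x)\wedge s_j(\bar y)\wedge\varphi_j(x,\bar y)\Rightarrow P(y_p)\wedge E(x,y_p).\tag{3}$$

By (2), $W_\Delta$ and (3), every member of $P$ other than $\mathit{lst}$ has an $E$-successor in $P$. A walk from $\mathit{fst}$ cannot repeat an element, and $P$ is finite. The walk therefore reaches $\mathit{lst}$, which proves (R1).

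For (R2), take a $\Delta$-path of length $n$, and let $p_i$ be a position of $a_i$ in $\bar b_i$. Interpret

$$P=\{a_0,\dots,a_n\},\qquad s_j=\{\bar b_i\mid j_i=j\},\qquad r_{j,p}=\{a_{i-1}\mid j_i=j,\ p_i=p\}.$$

Let $r_j=\bigcup_p r_{j,p}$, and let $A$ consist of $P$ and the components of the $\bar b_i$. Let $E$ be the successor relation of the path, with endpoints $\mathit{fst}$ and $\mathit{lst}$. By Definition 1, $\bar b_i$ is the unique witness of $a_{i-1}$ in $s_{j_i}$. This gives $W_\Delta$ and (3), and the other constraints are immediate. Lemma 7 completes the proof. ∎

### D. A Lower Bound on the Constant

One might expect the constant $c$ to be about $k^\ell$, the size of a tree of witnesses. The following result, proved in Appendix C, rules this out.

**Proposition 2.** *There is a fixed set $C$ of $\mathcal F$-constraints with the following property. For every $t\ge0$, some list $\Delta$ of two binary predicates of linear integer arithmetic has depth at most $9t+2$, while $C\cup W_\Delta$ is satisfiable and all its models have size at least $2^{2^t}$.*

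## IV. Nested Quantifiers, Maps and Deadlines

Applications use the same predicate many times, under negation and inside other quantifiers. For a set $\Gamma$ of witness predicates, let $\mathcal F(\Gamma)$ extend $\mathcal F$ by allowing filter predicates to contain atoms

$$\mathsf{set.some}(\lambda\bar y.\,\varphi(z,\bar y),\,t).$$

Here $\varphi\in\Gamma$, its parameters remain free, and $z$ is a variable bound by the filter predicate. The term $t$ is a set term of $\mathcal F(\Gamma)$ that mentions no variable bound outside it.

**Corollary 1.** *Satisfiability in $\mathcal F(\Gamma)$ is decidable if and only if every finite list over $\Gamma$ has finite depth.*

*Proof.* Witness constraints over $\Gamma$ are expressible in $\mathcal F(\Gamma)$, so necessity follows from Theorem 1.

For sufficiency, introduce a fresh $A$ and assert $v\sqsubseteq A^p$ for each set variable $v$ of arity $p$. Eliminate the new atoms from the innermost filters outward. For each atom, append its predicate to a list $\Delta$ as $\varphi_j$ and assert

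$$s_j\approx t,\qquad r_j\sqsubseteq A,\qquad\sigma(\lambda x,\bar y.\,\varphi_j,\ (A\setminus r_j)\times s_j)\approx\emptyset.$$

With the $j$th witness constraint, this makes $r_j$ the set of members of $A$ that have a witness in $t$. Replace the atom by $z\in r_j$, and then remove the enclosing filter using Lemma 1. We obtain an instance of $\mathrm{Sat}(\Delta)$. Lemma 3 computes the depth of $\Delta$ and decides satisfiability within the bound of Theorem 1. ∎

We first apply this to the map operator. The term $\pi(f,t)$ denotes the image of a unary set $t$ under $f$.

**Corollary 2.** *Let $f:\varepsilon\to\varepsilon$ be given by an element term without parameters. Then $\mathcal F$ with terms $\pi(f,t)$ is decidable if and only if $f^a(x)\approx f^b(x)$ is valid in $\mathbb T$ for some $0\le a<b$. In the undecidable case, one map term suffices.*

*Proof.* The equation $u\approx\pi(f,t)$ amounts to two witness constraints, with predicates $y\approx f(x)$ and $x\approx f(y)$. Call the corresponding steps of a path forward and backward. A backward step followed by a forward step would give $a_{i-1}=f(a_i)=a_{i+1}$. So every path consists of forward steps followed by backward steps. If the identity holds, every forward orbit has at most $b$ elements. Every list over these two predicates then has depth less than $2b$.

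Conversely, if all forward orbits have at most $b$ elements, then $f^b=f^{b+b!}$. So if no identity holds, the orbits are unbounded and the list $(y\approx f(x))$ has infinite depth. Its witness constraint is $\pi(f,r_1)\sqsubseteq s_1$. ∎

Next we consider timing requirements.

**Corollary 3.** *Over linear integer arithmetic, let $\Gamma$ consist of predicates $y-x\in J$, where each $J$ is a finite union of possibly unbounded intervals with constant endpoints. Then $\mathcal F(\Gamma)$ is decidable if and only if every such $J$ is infinite or included in $\{0\}$.*

*Proof.* Suppose $J$ is finite and has a nonzero member. Let $d\in J$ have the largest absolute value. Put $a_i=id$, and use three copies of the predicate in rotation. If $(h-i+1)d\in J$, then $-2\le h-i\le0$. When $h\equiv i\pmod 3$, this forces $h=i$. Hence the depth is infinite.

For the converse, we bound the set $I$ of steps of a path that use a given index. If its set $J$ is included in $\{0\}$, then $I$ is empty. Otherwise, choose $B\ge1$ such that $J$ includes or avoids each of the rays $[B,\infty)$ and $(-\infty,-B]$. By symmetry, assume that it includes the first.

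Choose $i\in I$ with $a_i$ least, and let $h\in I\setminus\{i\}$. Since $a_h-a_{i-1}\notin J$, this difference is less than $B$. If $J$ includes the second ray, the difference exceeds $-B$ for the same reason. If $J$ avoids that ray, then $a_h-a_{i-1}>a_i-a_{i-1}>-B$. The $a_h$ are distinct, so $|I|\le2B$. ∎

Theorem 1 also distinguishes the number of requirements. "When $A$ then $B$ within 30 seconds" has the predicate $0\le y-x\le30$. One copy has depth 1, because $a_1$ is its own witness. Two copies have infinite depth, since they can alternate along $0,30,60,\dots$. So one such requirement can be added to $\mathcal F$ without losing decidability, and two cannot. This concerns their combination with the relations of $\mathcal F$, and does not show that SLEEC itself is undecidable.

Here are three further applications of the criterion.

- **A transitive predicate.** If $\varphi(x,y)$ is transitive, a path cannot use an index twice. So $\mathcal F(\{\varphi\})$ is decidable.
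- **Events with one key.** Let elements be records of three integers: a user, a resource and a time. Allow the predicates "later", "earlier", "same user and later" and "same user and earlier". Suppose two steps $i\ne h$ use the same index for "later". The times then satisfy $a_{i-1}<a_i\le a_{h-1}<a_h\le a_{i-1}$, a contradiction. The same holds for "earlier". Between such steps the user is constant, so the argument applies there to the remaining indices. A list of $k$ predicates has depth at most $k(k+2)$, and the fragment is decidable.
- **Events with two keys.** The predicates "same user and later" and "same resource and later" alternate along the path $a_i=(\lfloor i/2\rfloor,\lceil i/2\rceil,i)$. Adding one constraint of each kind to $\mathcal F$ is undecidable.

## V. Several Universal Variables

With several universal variables, we have a complete answer when each witness is given by a term. Let $\Phi$ be a finite set of operations on $\varepsilon$, given by element terms without parameters. Let $\mathcal F[\Phi]$ allow filter predicates to contain atoms $f(\bar z)\in s$, where $f\in\Phi$, the variables $\bar z$ are bound by the predicate, and $s$ is a unary set variable.

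Call $\Phi$ *uniformly locally finite* if for each $n$ there is an $N$ such that, in every model of $\mathbb T$, any $n$ elements generate at most $N$ elements under $\Phi$.

**Theorem 2.** *Under Condition 2, satisfiability in $\mathcal F[\Phi]$ is decidable if and only if $\Phi$ is uniformly locally finite.*

The proof is in Appendix D. Two examples show why Theorem 1 is stated for one universal variable.

**Example 1 (decidable, with exponential models).** Over vector spaces on the two-element field, add the constraint

$$\forall\langle x,x'\rangle\in r\ \exists y\in s.\ y\approx x+x'.$$

The extension is decidable by Theorem 2. Assert $r\approx s\times s$ and $e_1,\dots,e_n\in s$, so that $s$ is a subspace. By Lemma 1, we can require sets $H_i\sqsubseteq s$ to be closed under addition, to contain $0,e_1,\dots,e_{i-1}$, and to omit $e_i$. These $O(n^2)$ constraints of bounded arity are satisfiable. They make the $e_i$ linearly independent, so they force $|s|\ge2^n$.

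**Example 2 (undecidable, with few unique witnesses).** Over the ordered integers, add the constraint

$$\forall\langle x,x'\rangle\in r\ \exists y\in A.\ x<y<x'.$$

Assert $\mathit{fst},\mathit{lst}\in A$, $\mathit{fst}\le\mathit{lst}$ and $E\approx\sigma(\lambda x,x'.\,x<x',A\times A)\setminus r$. Consecutive members of $A$ have no witness, so they are related by $E$. This gives (R1). Taking $A=\{0,\dots,n\}$, with $r$ the pairs satisfying $x'-x\ge2$, gives (R2). The extension is undecidable by Lemma 7.

Yet unique witnesses cannot be iterated for long. Start with $n$ elements and add new ones, each of which is to remain the only added element between some two earlier elements. The pair used for the first addition in one of the $n-1$ original gaps spans that whole gap. So at most $n-1$ elements can be added.

## VI. Conclusion and Future Work

For witness constraints with one universal variable, over any element theory with decidable quantifier-free satisfiability, we have determined how far the fragment $\mathcal F$ of [1] can be extended. If paths of unique witnesses have bounded length, the model size bound grows only by a constant factor. Otherwise the extension is undecidable. For membership tests on terms of any arity, the boundary is uniform local finiteness.

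We have not classified arbitrary predicates with several universal variables, and Example 2 shows that they need a different criterion. Our undecidability proofs use relation variables of arity greater than one, so they do not settle fragments with unary sets only. For two binary predicates, the worst-case constant in Theorem 1 lies between $2^{2^{\Omega(\ell)}}$ and $2^{2^{O(\ell\log\ell)}}$. It also remains to turn Proposition 1 into a practical derivation rule.

## Appendix

### A. Proof of Lemma 1

An element formula is handled by a filter on $A^q$. For an atom $s(x_{i_1},\dots,x_{i_p})$, let $\eta$ be the predicate $\lambda\bar x,\bar z.\,\bigwedge_h z_h\approx x_{i_h}$. Introduce a fresh variable $u$ with

$$u\sqsubseteq A^q,\qquad\sigma(\eta,(A^q\setminus u)\times s)\approx\emptyset,\qquad\sigma(\eta,u\times(A^p\setminus s))\approx\emptyset.$$

The second constraint puts into $u$ every tuple of $A^q$ that satisfies the atom. The third excludes all the others. Boolean connectives become union, intersection and complement in $A^q$. For the universal formula, equate the resulting set with $A^q$. ∎

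### B. Proof of Lemma 3

Guess $N'\le N$, introduce fresh variables $z_1,\dots,z_{N'}$, and require them to be distinct. Guess each set variable as a set of tuples of these variables.

For such a tuple $\bar z$, the statement $\bar z\in t$ unfolds into an element formula by recursion on $t$. A set variable gives a truth value, a Boolean operator gives a connective, a product splits the tuple, and a filter conjoins an instance of its predicate. Set equalities, membership constraints and bounded quantifiers then become finite conjunctions and disjunctions over tuples. The resulting formula has the stated size. It is satisfiable for some guess exactly when there is a model of size at most $N$.

For each $n$, the existence of a path of length $n$ is the satisfiability of an element formula, namely a disjunction over the choices of indices. Prefixes of paths are paths. So a finite depth is found by testing $n=1,2,\dots$ until the formula is unsatisfiable. ∎

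### C. Proof of Proposition 2

We build a finite graph $G_t$ with edges of types 1 and 2. Call a vertex *free* if it has no outgoing edge of type 2.

The graph $G_0$ is a directed triangle of type 1. The graph $G_{i+1}$ has one *central* copy of $G_i$ and, for each free vertex $u$ of that copy, one *outer* copy of $G_i$. Add edges of type 2 from $u$ to every vertex of its outer copy. In each outer copy, choose one free vertex and add edges of type 2 from it to every vertex of the central copy.

The number $n_i$ of free vertices satisfies $n_0=3$ and $n_{i+1}=n_i(n_i-1)$. Hence $n_{i+1}-1\ge(n_i-1)^2$, and $n_t>2^{2^t}$.

In the final graph $G_t$, give each free vertex a loop of type 2. Number the vertices, and let $\varphi_j(x,y)$ be the disjunction of equalities that lists the edges of type $j$. Let $C$ say that $r_1,r_2,s_1,s_2$ are all the same nonempty set $X$. The full vertex set is a solution.

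Call the copies of $G_i$ used in the construction *blocks of level $i$*. Each vertex lies in one block of each level, and any two blocks are nested or disjoint.

*Model size.* Every member of a solution $X$ is a vertex, since it has a witness. We show by induction on the level that $X$ includes every block it meets. At level 0, this follows from the edges of type 1. If $X$ meets a block of level $i+1$, it includes one of the copies forming that block. Including an outer copy forces $X$ to meet the central copy, and hence to include it. Including the central copy forces every outer copy in the same way. Thus $X$ is the full vertex set.

*Depth.* Consider a $\Delta$-path. It uses no loop. At a step $i$ of type 2, the type-2 successors of $a_{i-1}$ therefore form a block $B_i$ of level less than $t$. By Definition 1, $B_i$ contains $a_i$ and no other $a_h$ with $j_h=2$. None of these blocks can include another, so they are pairwise disjoint.

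Let $i<h$ be successive steps of type 2. The steps between them stay in one triangle, so $a_{h-1}\in B_i$. If $B_h$ has level $p$, then $a_{h-1}$ and $B_h$ lie in a common block of level $p+1$. If $B_i$ had level greater than $p$, it would include this block and hence $B_h$. So levels never decrease.

When the two levels are equal, $B_i$ and $B_h$ are the central copy and an outer copy of one block, in some order. At most three distinct blocks can follow each other in this way. There are therefore at most $3t$ steps of type 2. At most two steps of type 1 occur in a row, so the path has length at most $3t+2(3t+1)=9t+2$. ∎

### D. Proof of Theorem 2

By adding dummy arguments, assume that all operations in $\Phi$ have the same arity $q\ge1$.

*Decidability.* Suppose $\Phi$ is uniformly locally finite. Given a model, choose seeds as in Lemma 2 and let $X$ be their closure under $\Phi$. For $\bar z\in X^q$, restriction to $X$ preserves the truth value of $f(\bar z)\in s$. The proof of Lemma 2 thus shows that $\mathcal I_X$ is a model.

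To compute a bound on $|X|$, let $T_0$ be a set of $\alpha n$ variables. Let $T_{d+1}$ consist of $T_d$ and all applications of operations of $\Phi$ to members of $T_d$. The statement that some term of $T_{d+1}$ differs from every term of $T_d$ is an element formula. By uniform local finiteness, it is unsatisfiable for some $d$, which we find by search. Then $|X|\le|T_d|$. The procedure of Lemma 3 applies, with $f(\bar z)\in s$ unfolded into a disjunction over the guessed members of $s$.

*Undecidability.* Suppose $\Phi$ is not uniformly locally finite. Then, for some $n\ge0$, there is no finite bound on the sets generated by $n+1$ distinct elements. We construct a ruler.

Introduce named variables $g_0,\dots,g_n$ in $A$. Assert (1), $\mathit{fst}\approx g_0$, and $E(g_i,g_{i+1})$ for $i<n$. Introduce set variables $B$ and $O_f$, for $f\in\Phi$, of arity $q+1$, and let $O$ be the union of the $O_f$. Define

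$$\mathit{Next}(u,\bar x,\bar x')\ :=\ \bigvee_{p=1}^{q}\Big(\bigwedge_{i<p}x'_i\approx x_i\ \wedge\ x_p\not\approx u\ \wedge\ E(x_p,x'_p)\ \wedge\bigwedge_{i>p}(x_i\approx u\wedge x'_i\approx\mathit{fst})\Big).$$

This describes the lexicographic successor on tuples of elements up to $u$. Assert, with quantifiers over $A$,

$$\begin{aligned}
u\not\approx\mathit{lst}\wedge\textstyle\bigwedge_{i<n}u\not\approx g_i&\Rightarrow B(u,\mathit{fst},\dots,\mathit{fst}),&&(4)\\
B(u,\bar x)\wedge\neg O(u,\bar x)\wedge\mathit{Next}(u,\bar x,\bar x')&\Rightarrow B(u,\bar x'),&&(5)\\
B(u,u,\dots,u)&\Rightarrow O(u,u,\dots,u),&&(6)\\
O_f(u,\bar x)\wedge z\approx f(\bar x)&\Rightarrow E(u,z).&&(7)
\end{aligned}$$

All of these are expressible in $\mathcal F$. The only constraints outside $\mathcal F$ are

$$\sigma(\lambda u,\bar x.\,f(\bar x)\in A,\ O_f)\approx O_f\qquad(f\in\Phi).\tag{8}$$

For (R1), let $a_0,\dots,a_i$ be an $E$-walk in $A$ from $\mathit{fst}$ to an element $u\ne\mathit{lst}$. Its elements are distinct by (1). If $u=g_j$ with $j<n$, the walk extends to $g_{j+1}$.

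Otherwise, list $\{a_0,\dots,a_i\}^q$ lexicographically. Consecutive tuples satisfy $\mathit{Next}$. If no tuple $\bar x$ in this list satisfied $O(u,\bar x)$, then (4) and (5) would give $B(u,u,\dots,u)$, contradicting (6). So $O_f(u,\bar x)$ holds for some $f$ and some $\bar x$ in the list. By (8) and (7), the walk extends to $f(\bar x)\in A$. Since $A$ is finite, the walk eventually reaches $\mathit{lst}$.

For (R2), let $N\ge n$, and choose distinct $g_0,\dots,g_n$ that generate more than $N$ elements. Put $a_i=g_i$ for $i\le n$. For $n\le i<N$, the set $\{a_0,\dots,a_i\}$ is not closed under $\Phi$. Choose $f$ and $\bar x\in\{a_0,\dots,a_i\}^q$ such that $a_{i+1}=f(\bar x)$ is new. Put $\langle a_i,\bar x\rangle$ into $O_f$. Put $\langle a_i,\bar x'\rangle$ into $B$ for every $\bar x'\in\{a_0,\dots,a_i\}^q$ that is lexicographically at most $\bar x$.

Let $A=\{a_0,\dots,a_N\}$, let $E$ be its successor relation, and let $\mathit{lst}=a_N$. For tuples over $\{a_0,\dots,a_i\}$, the relation $\mathit{Next}(a_i,\cdot,\cdot)$ leads exactly to the lexicographic successor. So (4)–(6) hold, and the remaining constraints hold by construction. Lemma 7 now gives undecidability. ∎
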